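# How Many Features Does a Resource Budget Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification from bounded features observed in Gaussian noise, where a feature that receives $r_i$ units of a shared budget $R$ is measured with variance $1/r_i$. We ask how many features must be acquired to use the budget almost optimally. For linear predictors under square loss, $O(R)$ features suffice. We show that for unrestricted classifiers the worst-case answer is $\Theta(R^{3/2})$, however many features are available. With many more than $R^{3/2}$ features, a random rounding of any allocation nearly preserves its Bayes error on every distribution. With many fewer, the best error can rise from almost $0$ to almost $1/2$. For square loss we also find the sharp dependence on the accuracy, $\Theta(R^{3/2}/\epsilon)$.

## 1 Introduction

Sensors that share power, time or bandwidth can use it in very different ways. A few of them may take accurate measurements, or very many may take measurements that are almost pure noise. The second option can be statistically better, since it averages over more features. It is also harder to build, since every active sensor has to be installed and read.

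Richman and Mannor [1] formulated the division of such a resource as part of the classification problem. In their main example the noise variance of a feature is inversely proportional to its share. For linear predictors and square loss the optimal division then turns the noise into a lasso-type penalty, which favors sparse solutions. They distinguish their continuous problem from feature selection, observe that smaller budgets make learning easier, and leave non-linear classifiers for future work.

This raises the following question: if the classifier and the distribution are arbitrary, over how many features must a budget be spread? There is now no weight vector to sparsify. The Bayes error is in general neither convex nor concave in the allocation, and features that are useless separately may be decisive together.

The answer is $R^{3/2}$, and the exponent comes from two effects. Concentrating the budget on $k$ features wastes about $R^2/k$ units of it. The Bayes error can change by a constant when the budget changes by about $\sqrt R$, but no faster. The two quantities are equal at $k=R^{3/2}$.

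**Related works.** Sparsifying a linear predictor by sampling its coordinates is Maurey's method [2, 3]. Our rounding is the same, but its analysis has to be different.

The closest results for arbitrary decision rules compare noise with erasures. Samorodnitsky [4] and Polyanskiy and Wu [5] showed that a suitable random subset of exact bits carries at least as much mutual information as noisy copies of all the bits. Ben-David and Blais [6, Theorem 8] deduced that a Boolean function computable with bounded error from non-adaptive noisy queries of total cost $R$ is computable with bounded error from $O(R)$ exact queries. They also point out that this fails for problems with large output sets. These comparisons read the selected features exactly, which in our model has infinite cost. We keep the budget unchanged and preserve the error itself. To our knowledge this question has not been studied, and its answer has a different order.

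Our derivative formulas follow the calculus of estimation in Gaussian noise [7, 8], which also underlies stochastic localization [9]. In channel coding, where the signals are designed, both of the effects above are known from the study of minimum energy and bandwidth [10, 11, 12]. That literature suggested our lower bound, which also uses the soft-covering argument of [13, 14].

**Contributions.**

- We give a rounding to $k$ features that keeps the budget and does not depend on the distribution. It increases the square loss by $O(R^{3/2}/k)$ and the Bayes error by $O((R^{3/2}/k)^{1/3})$.
- We prove that the threshold $k\asymp R^{3/2}$ is sharp for both losses, and that the square-loss bound is sharp in both parameters.
- We show that $O(R)$ features suffice if the budget may grow by any fixed fraction.
- We show that learning an allocation together with an unrestricted classifier takes $e^{R/2+O(\sqrt R)}+O(R^{3/2}\log d)$ examples when $d$ features are available, and that the exponent $R/2$ is optimal.

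Section 2 treats a fixed budget. Section 3 treats extra resources and other noise laws, and Section 4 treats learning. Section 5 concludes. The theorems are proved in the appendix.

## 2 Sparse allocation: A fixed budget

A *problem* is a distribution of $(X,Y)\in[-1,1]^d\times\{-1,1\}$, with $d$ arbitrary. An *allocation* is a vector $r\in[0,\infty)^d$, and its cost is $|r|=\sum_i r_i$. Feature $i$ is *acquired* if $r_i>0$, in which case it is measured with Gaussian noise of variance $1/r_i$. Equivalently, the classifier observes
$$Z_i=\sqrt{r_i}\,X_i+\xi_i,\qquad i=1,\dots,d,$$
where the $\xi_i$ are independent standard normals, independent of $(X,Y)$. We write $\Phi$ for their distribution function.

Let $m=\mathbb E[Y\mid Z]$. The least classification error and the least square loss over all measurable rules are
$$L_{01}(r)=\tfrac12\big(1-\mathbb E|m|\big),\qquad L_{\rm sq}(r)=1-\mathbb E m^2 .$$
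The least hinge loss is $2L_{01}(r)$, so it needs no separate treatment. Both losses are non-increasing in each $r_i$. We omit the subscript in statements that apply to both.

Let $L^*(R)$ be the infimum of $L(r)$ over $|r|\le R$. Let $L^*(R,k)$ be the same infimum over allocations that acquire at most $k$ features. We wish to determine
$$G(R,k)=\sup_{\text{problems}}\big(L^*(R,k)-L^*(R)\big).$$

**Theorem 1.** *Let $|r|=R>0$. Draw $I_1,\dots,I_k$ independently with $\mathbb P(I_j=i)=r_i/R$, and set $\hat r=\frac Rk\sum_{j=1}^k e_{I_j}$. Then for every problem*
$$\mathbb E L_{\rm sq}(\hat r)\le L_{\rm sq}(r)+140\,\frac{R^{3/2}}k,\qquad 
\mathbb E L_{01}(\hat r)\le L_{01}(r)+4\Big(\frac{R^{3/2}}k\Big)^{1/3}.$$

Every outcome $\hat r$ costs exactly $R$ and acquires at most $k$ features. The two error terms therefore bound $G_{\rm sq}(R,k)$ and $G_{01}(R,k)$. We write $\mathcal R(R,k)$ for the set of all allocations of the form $\frac Rk\sum_{j=1}^k e_{i_j}$. It has at most $d^k$ elements.

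**Example 1: Linear predictors.** By [1, Corollary 2], the square loss of a linear predictor $(w,b)$ under its optimal allocation is
$$\mathbb E(Y-w^\top X-b)^2+|w|_1^2/R.$$
If this is no worse than predicting zero, then $|w|_1^2\le R$. Replace $w$ by $\frac{|w|_1}k\sum_j \operatorname{sign}(w_{I_j})e_{I_j}$, where $\mathbb P(I_j=i)=|w_i|/|w|_1$. The second term is unchanged, and the first grows in expectation by at most $|w|_1^2/k\le R/k$. Thus $\lceil R/\epsilon\rceil$ features suffice for accuracy $\epsilon$. This is Maurey's argument.

### 2.1 Performance analysis

Theorem 1 asks for $\sqrt R$ times more features than Example 1. The next theorem shows that this factor is necessary.

**Theorem 2.** *There are absolute constants $c,R_0>0$ such that the following hold.*

*(a) For both losses, all $R\ge1$ and all $k\ge1$,*
$$G(R,k)\ge c\min\{1,\;R^{3/2}/k\}.$$

*(b) For every $\epsilon>0$ there is $c_\epsilon>0$ such that, whenever $1\le k\le c_\epsilon R^{3/2}$, some problem has*
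$$L^*_{01}(R)\le\epsilon\qquad\text{and}\qquad L^*_{01}(R,k)\ge\tfrac12-\epsilon .$$

*(c) If $R\ge R_0$ and $R\le k\le e^{R/5}$, then $G_{01}(R,k)\ge c\sqrt{R/k}$.*

Let $k(R,\epsilon)$ be the least $k\ge 1$ with $G(R,k)\le\epsilon$. Theorems 1 and 2 answer our question.

**Corollary 1.** *For every fixed $\epsilon\in(0,1/2)$, as $R\to\infty$,*
$$k_{01}(R,\epsilon)=\Theta(R^{3/2}).$$
*Uniformly over $R\ge1$ and all $\epsilon$ below an absolute constant,*
$$k_{\rm sq}(R,\epsilon)=\Theta(R^{3/2}/\epsilon).$$

Part (c) shows that the two losses differ at high accuracy: the bound $O(R^{3/2}/k)$ is false for the classification error.

## 3 Sparse allocation: Extra resources

We now allow a slightly larger budget. Fix $K>0$ and $\delta\in(0,1]$, and put $h=\delta/K$. Let $A$ be any set of features with $r_i<h$. Independently for $i\in A$, set $\tilde r_i=h$ with probability
$$q_i=\frac{1-e^{-Kr_i}}{1-e^{-\delta}}\le(1+\delta)\frac{r_i}h, \tag{1}$$
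and set $\tilde r_i=0$ otherwise. Outside $A$ set $\tilde r_i=r_i$.

**Theorem 3.** *Let $|r|=R$. Then $\mathbb E|\tilde r|\le(1+\delta)R$. If $A$ contains all features with $r_i<h$, the expected number of acquired features is at most $2KR/\delta$. For every $A$ and every problem:*

*(a) If $K=2$, then $\mathbb E L_{\rm sq}(\tilde r)\le L_{\rm sq}(r)$.*

*(b) If $K=8/\epsilon^2$ with $0<\epsilon\le1$, then $\mathbb E L_{01}(\tilde r)\le L_{01}(r)+\epsilon$.*

Under square loss, then, an average of $4R/\delta$ features suffices with no loss of accuracy.

### 3.1 Examples

We apply this to other noise laws. In these examples $s_i$ is the resource given to feature $i$, with $\sum_i s_i\le R$, and $r_i$ is the resulting inverse variance.

**Example 2: Standard deviation inversely proportional to the resource.** This is the law $r_i=s_i^2$, also considered in [1]. Let $\epsilon\le1/2$ and $A=\{i:s_i<\epsilon^2/6\}$. Apply Theorem 3(b) with $\delta=1$, so that $h=\epsilon^2/8$. A feature raised to $h$ costs $\sqrt h$. By (1), the expected new cost of $A$ is at most
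$$\frac2{\sqrt h}\sum_{i\in A}s_i^2\le\epsilon\sum_{i\in A}s_i .$$
By Markov's inequality the original budget is respected with probability at least $1-\epsilon$. Some such outcome has error at most $(L_{01}(r)+\epsilon)/(1-\epsilon)\le L_{01}(r)+3\epsilon$. Each acquired feature costs at least $\epsilon^2/6$, so at most $6R/\epsilon^2$ are acquired. Under this law a linear number of features suffices at the same budget.

**Example 3: Sublinear returns.** Suppose $r_i=s_i^\alpha$ with $0<\alpha<1$. Let $Y$ be uniform, and given $Y$ let the $X_i\in\{-1,1\}$ be independent with mean $aY$. For fixed $k$ and small $a>0$, any $k$ features give error close to $1/2$, even without noise. Spreading the budget evenly gives $|r|=R^\alpha d^{1-\alpha}$, so the error of $\operatorname{sign}(\sum_i Z_i)$ tends to zero as $d\to\infty$. No bound independent of $d$ exists.

The law $r_i=s_i$ of Section 2 is therefore the slowest power law that admits such a bound.

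## 4 Learning the allocation and the classifier

Suppose, as in [1], that the distribution is unknown and that $M$ independent noise-free examples $(X^{(j)},Y^{(j)})$ are available. For a measurable $f:\mathbb R^d\to\{-1,1\}$, let $L(f,r)=\mathbb P(f(Z)\ne Y)$. Let $\hat L(f,r)$ be the same probability under the empirical distribution, still averaged over the noise. Throughout, write
$$\theta_M=\sqrt{2\ln M}.$$

**Theorem 4.** *(a) Let $(\hat f,\hat r)$ minimize $\hat L$ over all classifiers and all allocations in $\mathcal R(R,k)$. If $u=\theta_M-\sqrt R\ge0$, then*
$$\mathbb E L(\hat f,\hat r)\le L_{01}^*(R)+4\Big(\frac{R^{3/2}}k\Big)^{1/3}+2e^{-u^2/4}+\sqrt{\frac{k\ln d}{2M}} .$$

*(b) For every $\epsilon\in(0,1/2)$ there is $C_\epsilon$ such that the following holds for all large $R$. If $M\le e^{R/2-C_\epsilon\sqrt R}$, then every learner has expected error at least $\frac12-\epsilon$ on some problem with $d\le e^{R/2}$ and $L^*_{01}(R)\le\epsilon$.*

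For any fixed accuracy, part (a) shows that $e^{R/2+O(\sqrt R)}+O(R^{3/2}\ln d)$ examples suffice. The observation of [1] that smaller budgets need fewer examples thus holds with no restriction on the classifier.

## 5 Conclusion

A budget $R$ can always be concentrated on order $R^{3/2}$ features at a small cost in accuracy, and for some problems no smaller order will do. The extra factor $\sqrt R$ relative to linear prediction disappears when the budget may grow by a fixed fraction.

We have not determined how the count for the classification error depends on $\epsilon$. Theorem 1 gives $O(R^{3/2}/\epsilon^3)$. Theorem 2 gives $\Omega(R^{3/2}/\epsilon+R/\epsilon^2)$ for small $\epsilon$, once $R$ exceeds a constant multiple of $\ln(1/\epsilon)$. We expect the lower bound to be closer to the truth. Non-Gaussian noise is also open.

## 6 Appendix

### Proof of Theorem 1

For $\beta\ge1$, call a smooth function $\varphi$ *$\beta$-regular* if on $[-1,1]$
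$$|\varphi'|\le1,\qquad 0\le\varphi''\le\beta,\qquad|\varphi'''|\le2\beta\varphi'',\qquad|\varphi''''|\le4\beta^2\varphi''.$$
The function $m^2/2$ is $1$-regular. The function $\varphi_\beta(m)=\beta^{-1}\ln\cosh(\beta m)$ is $\beta$-regular, and
$$|m|-\beta^{-1}\ln2\le\varphi_\beta(m)\le|m|. \tag{2}$$
Fix a $\beta$-regular $\varphi$ and put $V(r)=\mathbb E\varphi(m)$. Subscripts on $V$ denote partial derivatives in $r$.

It is convenient to observe $T_i=r_iX_i+\sqrt{r_i}\,\xi_i$ in place of $Z_i$. Given $T=t$, the posterior mean of a bounded function $f$ of $(X,Y)$ is
$$\langle f\rangle=\frac{\mathbb E\big[f\,e^{\sum_i(t_iX_i-r_iX_i^2/2)}\big]}{\mathbb E\big[e^{\sum_i(t_iX_i-r_iX_i^2/2)}\big]}.$$
This is a smooth function of $(r,t)$, and each of its derivatives is bounded. Write $\operatorname{Cov}$ for posterior covariance and $\partial_i$ for $\partial/\partial t_i$. Then $\partial_i\langle f\rangle=\operatorname{Cov}(f,X_i)$. Set
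$$m=\langle Y\rangle,\qquad c_i=\operatorname{Cov}(Y,X_i),\qquad v_{ij}=\operatorname{Cov}(X_i,X_j),\qquad\kappa_{ij}=\partial_jc_i .$$
Note that $|c_i|\le 1$ and $|v_{ij}|\le1$.

**Lemma 1.** *With the derivatives of $\varphi$ evaluated at $m$,*
$$V_i=\tfrac12\mathbb E[\varphi''c_i^2],\qquad
V_{ij}=\tfrac12\mathbb E\big[\varphi''\kappa_{ij}^2+2\varphi'''c_ic_j\kappa_{ij}+\tfrac12\varphi''''c_i^2c_j^2-2\varphi''c_ic_jv_{ij}\big].$$

*Proof.* Let $F(r,t)$ be a smooth function of finitely many posterior means. Differentiating, integrating by parts in $\xi_i$ and conditioning on $T$ gives
$$\frac{\partial}{\partial r_i}\mathbb E F(r,T)=\mathbb E\,\mathcal A_iF(r,T),\qquad \mathcal A_i=\frac\partial{\partial r_i}+\langle X_i\rangle\partial_i+\frac12\partial_i^2 .$$
By continuity this also holds, with a one-sided derivative, at $r_i=0$. Direct differentiation gives
$$\frac{\partial\langle f\rangle}{\partial r_i}=-\tfrac12\operatorname{Cov}(f,X_i^2),\qquad
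\partial_i^2\langle f\rangle=\operatorname{Cov}(f,X_i^2)-2\langle X_i\rangle\operatorname{Cov}(f,X_i).$$
Hence $\mathcal A_i\langle f\rangle=0$, and so $\mathcal A_i\,g(m)=\frac12g''(m)c_i^2$ for smooth $g$. Taking $g=\varphi$ proves the first formula.

The product rule is $\mathcal A_j(FH)=F\mathcal A_jH+H\mathcal A_jF+\partial_jF\,\partial_jH$. Since $c_i=\langle YX_i\rangle-m\langle X_i\rangle$, it gives
$$\mathcal A_jc_i=-c_jv_{ij},\qquad \mathcal A_j(c_i^2)=\kappa_{ij}^2-2c_ic_jv_{ij}.$$
Applying it once more, to $\varphi''(m)c_i^2$, proves the second formula. ∎

Let $p$ be a probability vector and let $D=\sum_ip_i\,\partial/\partial r_i$. The next lemma limits how fast the loss can improve in a direction where resources have already been spent.

**Lemma 2.** *Suppose $r\ge\rho p$ coordinatewise, with $\rho>0$. For every function $U$ of $(X,Y)$ with $|U|\le1$,*
$$\sum_ip_i\,\mathbb E\big[\varphi''(\langle U\rangle)\operatorname{Cov}(U,X_i)^2\big]\le\frac2{\sqrt\rho}.$$
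*In particular, $0\le DV(r)\le1/\sqrt\rho$.*

*Proof.* Put $\mu=\langle U\rangle$ and $W=\varphi(U)-\varphi(\mu)-\varphi'(\mu)(U-\mu)$. Then $|W|\le2|U-\mu|$, so $\mathbb EW^2\le4$. With $(X,Y)$ held fixed,
$$\partial_iW=-\varphi''(\mu)(U-\mu)\operatorname{Cov}(U,X_i).$$
Integration by parts in $\xi_i$, followed by conditioning on $T$, gives
$$\mathbb E[X_i\xi_iW]=\sqrt{r_i}\,\mathbb E[X_i\partial_iW]=-\sqrt{r_i}\,\mathbb E\big[\varphi''(\mu)\operatorname{Cov}(U,X_i)^2\big].$$
The sum in the statement therefore equals $-\mathbb E\big[W\sum_{p_i>0}p_iX_i\xi_i/\sqrt{r_i}\big]$. By Cauchy–Schwarz it is at most $2(\sum_{p_i>0}p_i^2/r_i)^{1/2}\le2/\sqrt\rho$. ∎

**Lemma 3.** *(i) For all $r$ and $i$, $V_{ii}\ge-8\beta^2V_i$. If $\varphi(m)=m^2/2$, then $V_{ii}\ge-2V_i$.*

*(ii) If $r\ge\rho p$ with $\rho>0$, then $D^2V(r)\le26\beta^2/\sqrt\rho$.*

*Proof.* Regularity gives
$$|2\varphi'''c_ic_j\kappa_{ij}|\le\varphi''\kappa_{ij}^2+4\beta^2\varphi''c_i^2c_j^2 .$$
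For $i=j$, the integrand in Lemma 1 is thus at least $-(6\beta^2+2)\varphi''c_i^2$. For $\varphi=m^2/2$ it is at least $-2c_i^2$. This proves (i).

For general $i,j$ the integrand is at most
$$2\beta\kappa_{ij}^2+6\beta^2\varphi''c_i^2+\varphi''(c_i^2+c_j^2).$$
Hence
$$D^2V\le\beta\sum_{i,j}p_ip_j\,\mathbb E\kappa_{ij}^2+8\beta^2DV .$$
Since $\kappa_{ij}=\operatorname{Cov}(YX_i,X_j)-\langle X_i\rangle c_j-mv_{ij}$, we have
$$\kappa_{ij}^2\le3\big[\operatorname{Cov}(YX_i,X_j)^2+\operatorname{Cov}(Y,X_j)^2+\operatorname{Cov}(X_i,X_j)^2\big].$$
Apply Lemma 2 with the function $m^2/2$ to $U=YX_i$, $U=Y$ and $U=X_i$. This gives $\sum_jp_j\mathbb E\kappa_{ij}^2\le18/\sqrt\rho$ for each $i$. Together with $DV\le 1/\sqrt\rho$, it proves (ii). ∎

We now use Lindeberg's replacement method. Let $p=r/R$ and $h=R/k$, and consider any allocation $b\ge\rho p$ with $\rho\ge0$. Lemma 3(i) gives $V_i(b+se_i)\ge e^{-8\beta^2s}V_i(b)$ for $s\ge0$. Integrating over $s\in[0,h]$,
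$$\sum_ip_iV(b+he_i)\ge V(b)+hDV(b)-\min\{h,4\beta^2h^2\}\,DV(b).$$
Taylor's formula and Lemma 3(ii) give
$$V(b+hp)\le V(b)+hDV(b)+26\beta^2\int_0^h\frac{h-s}{\sqrt{\rho+s}}\,ds .$$
If $\rho>0$ we use $DV(b)\le1/\sqrt\rho$. If $\rho=0$ we use $DV(b)\le\beta/2$ and $\min\{h,4\beta^2h^2\}\le2\beta h^{3/2}$. The result is
$$V(b+hp)-\sum_ip_iV(b+he_i)\le\begin{cases}17\beta^2h^2/\sqrt\rho,&\rho>0,\\ 36\beta^2h^{3/2},&\rho=0.\end{cases} \tag{3}$$

Define $r^{(j)}=(k-j)hp+h\sum_{l\le j}e_{I_l}$, so that $r^{(0)}=r$ and $r^{(k)}=\hat r$. Condition on $I_1,\dots,I_{j-1}$ and let $b=(k-j)hp+h\sum_{l<j}e_{I_l}$. Then $r^{(j-1)}=b+hp$ and $r^{(j)}=b+he_{I_j}$. Summing (3) with $\rho=(k-j)h$ gives
$$V(r)-\mathbb EV(\hat r)\le\beta^2h^{3/2}\Big(36+17\sum_{n=1}^{k-1}n^{-1/2}\Big)\le70\beta^2\frac{R^{3/2}}k. \tag{4}$$

For $\varphi=m^2/2$ we have $L_{\rm sq}=1-2V$, which proves the first claim.

For the second, put $x=R^{3/2}/k$. If $x\ge1/216$, then $4x^{1/3}>1/2$ and there is nothing to prove. Otherwise take $\varphi_\beta$ with $\beta=x^{-1/3}/6>1$. By (2) and (4),
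$$\mathbb EL_{01}(\hat r)-L_{01}(r)\le\tfrac12\big(\beta^{-1}\ln2+70\beta^2x\big)\le4x^{1/3}. \qquad ∎$$

### Proof of Theorem 2

We first convert any problem with binary features into one in which sparse allocations waste part of their budget. We then construct a problem that is very sensitive to this waste.

We use Blackwell's theorem for two hypotheses [15]. Suppose that at every significance level the most powerful test based on one observation is at least as powerful as the most powerful test based on a second. Then the second observation can be generated from the first by a Markov kernel that does not depend on the hypothesis.

**Lemma 4.** *Let $0<a\le1/2$, and let $S,X\in\{-1,1\}$ satisfy $\mathbb E[X\mid S]=aS$. For every $r>0$ there is $\sigma\ge0$ with*
$$\sigma^2+\sigma^4/24\le r$$
*such that the observation $\sqrt r\,X+\xi$ can be generated from $a\sigma S+\xi$ by a kernel that does not depend on $S$.*

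*Proof.* Put $s=\sqrt r$ and define $\sigma$ by $\sigma+\sigma^3/48=s$. Squaring gives the stated inequality.

The likelihood ratio of $Z=sX+\xi$ between $S=1$ and $S=-1$ is $(1+a\tanh sZ)/(1-a\tanh sZ)$. It increases with $Z$, so the most powerful tests have the form $\{Z>-z\}$. Fix $z$ and define
$$\psi(t)=\Phi^{-1}\Big(\frac{1+t}2\Phi(z+s)+\frac{1-t}2\Phi(z-s)\Big),\qquad|t|\le1 .$$
The test has level $\Phi(\psi(-a))$ and power $\Phi(\psi(a))$. At that level, the observation $a\sigma S+\xi$ gives power $\Phi(\psi(-a)+2a\sigma)$. Put $w(t)=(\psi(t)-\psi(-t))/2$ and $\gamma=w(a)/a$. By Blackwell's theorem it suffices to show $\gamma\le\sigma$.

Since $\Phi\circ\psi$ is affine and increasing, $\psi'>0$ and $\psi''=\psi\,(\psi')^2$. Hence
$$\psi'''=(1+2\psi^2)(\psi')^3\ge(\psi')^3.$$
By convexity of the cube on $[0,\infty)$, this gives $w'''\ge(w')^3>0$. Also $w(0)=w''(0)=0$, so $w$ is convex on $[0,1]$. It follows that $w'\ge\gamma$ and $w'''\ge\gamma^3$ on $[a,1]$. Taylor's formula at $a$ now yields
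$$s=w(1)\ge a\gamma+(1-a)\gamma+\frac{(1-a)^3}6\gamma^3\ge\gamma+\frac{\gamma^3}{48}.$$
Thus $\gamma\le\sigma$. ∎

Call a problem $(S,Y)$ whose features take values in $\{-1,1\}$ a *base problem*. Let $B(x)$ be its optimal loss at budget $x^2$. The function $B$ is non-increasing. Put
$$\eta=\tfrac1{100}\min\{1,R/k\}.$$

**Lemma 5.** *For every base problem, every $0<x\le\sqrt R/2$ and every $\zeta>0$, there is a problem with*
$$L^*(R)\le B(x)+\zeta\qquad\text{and}\qquad L^*(R,k)\ge B((1-\eta)x).$$

*Proof.* Let $a=x/\sqrt R$. Keep the label, and replace each $S_i$ by $n$ features $X_{i1},\dots,X_{in}\in\{-1,1\}$. Given $(S,Y)$, all these features are independent and $X_{il}$ has mean $aS_i$.

Take a base allocation $t$ with $|t|\le x^2$ and loss at most $B(x)+\zeta/2$. Give $t_i/(a^2n)$ to each $X_{il}$, at total cost at most $R$. The statistic $n^{-1/2}\sum_lZ_{il}$ equals $\frac{\sqrt{t_i}}{an}\sum_lX_{il}$ plus a standard normal. By the law of large numbers, the joint law of these statistics and $Y$ converges in total variation to that of $(\sqrt{t_i}S_i+\xi_i)_i$ and $Y$. The losses of the optimal rules are bounded, so the first inequality holds for large $n$.

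Now take any allocation of cost at most $R$ that acquires at most $k$ features. Apply Lemma 4 independently to each acquired feature. This gives numbers $\sigma_j$, and we put $Q=\sum_j\sigma_j^2$. Independent Gaussian observations of the same $S_i$ are equivalent to one observation whose inverse variance is the sum of theirs. All the data can therefore be generated from a base allocation of cost $a^2Q$, so the loss is at least $B(a\sqrt Q)$.

By Cauchy–Schwarz, $Q+Q^2/(24k)\le R$. If $Q>(1-\eta)^2R$, the left side would exceed
$$R\Big(1-2\eta+\frac{0.98^2}{24}\cdot\frac Rk\Big)\ge R(1+2\eta),$$
a contradiction. Hence $a\sqrt Q\le(1-\eta)x$. ∎

The next lemma is a soft-covering estimate in the style of [13, 14].

**Lemma 6.** *Let $u\ge0$, and let $g_j$ be the density of $N(\mu_j,I)$, where $\|\mu_j\|_2\le\theta_M-u$ for $j=1,\dots,M$. For independent uniform signs $y_j$,*
$$\mathbb E\int\Big|\frac1M\sum_jy_jg_j\Big|\le2e^{-u^2/4}.$$

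*Proof.* Let $g$ be the standard normal density. Put $a_j=\|\mu_j\|_2$ and $E_j=\{z:\mu_j^\top z\le a_j\theta_M\}$. The mass of $g_j$ outside $E_j$ is at most $e^{-u^2/2}$. On $E_j$,
$$g_j/g\le e^{a_j\theta_M-a_j^2/2}=Me^{-(\theta_M-a_j)^2/2}\le Me^{-u^2/2}.$$
Cauchy–Schwarz and the independence of the signs give
$$\mathbb E\int\Big|\frac1M\sum_jy_jg_j1_{E_j}\Big|\le\Big(\frac1{M^2}\sum_j\int_{E_j}\frac{g_j^2}g\Big)^{1/2}\le e^{-u^2/4}.$$
Adding the discarded mass proves the lemma. ∎

We also use a standard consequence of the bounded differences inequality [16]. Let $F_1,\dots,F_N$ be functions of $M$ independent variables, each changing by at most $\Delta$ when one variable is changed. Then
$$\mathbb E\max_lF_l\le\max_l\mathbb EF_l+\Delta\sqrt{\tfrac12M\ln N}. \tag{5}$$

For $M$ a power of two, let $H_1,\dots,H_M\in\{-1,1\}^M$ be the rows of a Hadamard matrix, and let $J$ be uniform on $\{1,\dots,M\}$. Suppose a budget $x^2$ is spread evenly over the coordinates of $H_J$. Given $J$, the statistics $H_j^\top Z/\sqrt M$ are independent normals with variance one and means $x1_{\{j=J\}}$. Let $\hat J$ be the index of the largest. If $x\ge\theta_M+u$ with $u\ge0$, comparing each statistic with $\theta_M$ gives
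$$\mathbb P(\hat J\ne J)\le\Phi(-u)+M\Phi(-\theta_M)\le e^{-u^2/2}+1/\theta_M. \tag{6}$$

**Lemma 7.** *For every $\epsilon>0$ there is $u>0$ such that, for every sufficiently large power of two $M$, some base problem has*
$$B_{01}(\theta_M+u)\le\epsilon\qquad\text{and}\qquad B_{01}(\theta_M-u)\ge\tfrac12-\epsilon .$$

*Proof.* Choose $u$ with $e^{-u^2/4}\le\epsilon/2$, and write $\theta=\theta_M$. Take $S=H_J$ and $Y=y_J$, with labels $y_j$ to be chosen. For large $M$ the first inequality follows from (6), whatever the labels are.

Choose the labels independently and uniformly, and let $q=\lceil\theta^4\rceil$. For an allocation $t$ of cost $(\theta-u)^2$,
$$1-2L_{01}(t)=\int\Big|\frac1M\sum_jy_jg_j\Big|,$$
where $g_j$ is the density of $Z$ given $J=j$. By Lemma 6 this has expectation at most $2e^{-u^2/4}$. Changing one label changes it by at most $2/M$.

The set $\mathcal R((\theta-u)^2,q)$ has at most $M^q$ elements. By (5), there are labels for which all of them satisfy
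$$1-2L_{01}(t)\le2e^{-u^2/4}+\theta\sqrt{q/M}.$$
Theorem 1 extends the bound to all allocations:
$$B_{01}(\theta-u)\ge\tfrac12-e^{-u^2/4}-\tfrac12\theta\sqrt{q/M}-4\theta^{-1/3}.$$
Since $M=e^{\theta^2/2}$, the last two terms tend to zero. ∎

We now prove the theorem. Consecutive values of $\theta_M$, for $M=2,4,8,\dots$, differ by less than one. Given $u$, for all large $R$ we can therefore choose a large power of two $M$ such that $x_0=\theta_M-u$ and $x_1=\theta_M+u$ satisfy
$$\sqrt R/4\le x_0<x_1\le\sqrt R/2. \tag{7}$$

*Part (b).* Use Lemma 7 with $\epsilon/2$. If $1\le k\le c_\epsilon R^{3/2}$ and $c_\epsilon$ is small enough, then $R$ is large enough for (7), and
$$\eta x_1\ge\tfrac1{400}\min\{\sqrt R,\;R^{3/2}/k\}\ge2u .$$
Thus $(1-\eta)x_1\le x_0$. Lemma 5 with $x=x_1$ and $\zeta=\epsilon/2$ proves (b).

*Part (a).* We claim that there are absolute constants $c_1,C_1>0$ such that, for each $R\ge1$, some base problem and some $0<x_0<x_1\le\sqrt R/2$ satisfy
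$$B(x_0)-B(x_1)\ge c_1,\qquad\ln(x_1/x_0)\le C_1/\sqrt R . \tag{8}$$

For large $R$, use Lemma 7 with $\epsilon=1/8$ together with (7). Then $\ln(x_1/x_0)\le8u/\sqrt R$. Since $2L_{01}\le L_{\rm sq}\le4L_{01}$, the difference $B(x_0)-B(x_1)$ is at least $1/4$ for both losses.

For the remaining bounded range of $R$, take one feature $S=Y$ with $Y$ uniform, $x_0=1/4$ and $x_1=1/2$. Here $B_{01}(x)=\Phi(-x)$, and $L_{\rm sq}'(r)=-\mathbb E(1-m^2)^2<0$ by Lemma 1. Both losses are strictly decreasing, which proves the claim.

Let $n=\lceil C_1/(\eta\sqrt R)\rceil$, so that $(1-\eta)^nx_1\le x_0$. Lemma 5 gives $G(R,k)\ge B((1-\eta)x)-B(x)$ for each $x=(1-\eta)^jx_1$. Summing over $0\le j<n$ and using (8), we get $nG(R,k)\ge c_1$. Since $\eta\sqrt R\ge\frac1{100}\min\{1,R^{3/2}/k\}$, this proves (a).

*Part (c).* We use an addressing construction, as is common in query complexity (see, for example, [6]). Choose a power of two $M$ with $100k\le M<200k$. Let $Y$ be uniform and independent of $J$, and put
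$$X=(H_J,\;Ye_J)\in[-1,1]^{2M}.$$

Consider an allocation of cost at most $R$ that acquires at most $k$ features, and let $r_1,\dots,r_M$ be its entries on the second block. Even if $J$ is revealed, the error is at least
$$\frac1M\sum_j\Phi(-\sqrt{r_j})\ge\frac12-\frac{0.4\sqrt{kR}}M\ge\frac12-0.04\sqrt{R/M}.$$

Now spread $R/2$ evenly over each block. For large $R$, the assumption $k\le e^{R/5}$ gives $\sqrt{R/2}\ge\theta_M+2$. Since $\theta_M>3$, (6) shows that the first block recovers $J$ with probability at least $1/2$. Predict the sign of coordinate $\hat J$ of the second block. The error is $1/2$ when $\hat J\ne J$ and $\Phi(-\sqrt{R/(2M)})$ otherwise.

We have $\sqrt{R/(2M)}\le0.1$, and $\Phi(-s)\le\frac12-0.39s$ on $[0,0.1]$. The total error is therefore at most $\frac12-0.13\sqrt{R/M}$. The gap is at least $0.09\sqrt{R/M}\ge\frac1{160}\sqrt{R/k}$. ∎

### Proof of Theorem 3

The inequality in (1) follows from $1-e^{-Kr_i}\le Kr_i$ and $1-e^{-\delta}\ge\delta/(1+\delta)$. It gives $\mathbb E\tilde r_i\le(1+\delta)r_i$ for every $i$. If $A$ contains all features with $r_i<h$, then every acquired feature has $\tilde r_i\ge h$. Their expected number is then at most $(1+\delta)R/h\le2KR/\delta$.

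For (a) take $\varphi=m^2/2$. For (b) take $\varphi_\beta$ with $\beta=1/\epsilon$. In both cases Lemma 3(i) gives $V_{ii}\ge-KV_i$, so $e^{Kr_i}V_i$ is non-decreasing in $r_i$. Equivalently, $V$ is convex in the variable $1-e^{-Kr_i}$ when the other coordinates are fixed.

The rounding preserves the expectation of this variable and is independent across coordinates. Jensen's inequality, applied one coordinate at a time, gives $\mathbb EV(\tilde r)\ge V(r)$. This proves (a). Together with (2), it proves (b). ∎

### Proof of Theorem 4

*Part (a).* For $r\in\mathcal R(R,k)$ let $F_r=\sup_f\big(L(f,r)-\hat L(f,r)\big)$. Let $g_j$ be the density of $Z$ given $X=X^{(j)}$. The noise-averaged error of $f$ on example $j$ is $\frac12\big(1-Y^{(j)}\int fg_j\big)$. Symmetrization with independent uniform signs $y_j$, followed by Lemma 6, gives
$$\mathbb EF_r\le\mathbb E\int\Big|\frac1M\sum_jy_jY^{(j)}g_j\Big|\le2e^{-u^2/4}.$$
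Changing one example changes $F_r$ by at most $1/M$. By (5),
$$\mathbb E\max_{r\in\mathcal R(R,k)}F_r\le2e^{-u^2/4}+\sqrt{\frac{k\ln d}{2M}} .$$
Comparing $(\hat f,\hat r)$ with the best allocation in $\mathcal R(R,k)$ and its Bayes classifier gives
$$\mathbb EL(\hat f,\hat r)\le\min_{r\in\mathcal R(R,k)}L_{01}(r)+\mathbb E\max_{r\in\mathcal R(R,k)}F_r .$$
Theorem 1 bounds the first term by $L^*_{01}(R)+4(R^{3/2}/k)^{1/3}$.

*Part (b).* Choose $u>0$ with $e^{-u^2/2}\le\epsilon/2$. For large $R$, choose a power of two $d$ with $\sqrt R-u-1\le\theta_d\le\sqrt R-u$. Then $d\le e^{R/2}$. Let $X=H_J$ be a uniform row of a $d\times d$ Hadamard matrix, and let $Y=y_J$. By (6), $L_{01}^*(R)\le\epsilon$ for every labeling once $R$ is large.

Draw the labels independently and uniformly. If the test row does not occur in the training set, its label is independent of everything the learner sees. The average error is therefore at least $\frac12(1-M/d)$, and some fixed labeling gives at least this error. Since $d\ge e^{R/2-(u+1)\sqrt R}$, the choice $C_\epsilon=u+1+\ln(1/\epsilon)$ gives $M/d\le\epsilon$. ∎
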